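# Approximating the Non-Replicating Optimum via Replication in Graph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Balanced partitioning distributes a graph among $P$ processors, each holding at most a $\frac{1+\varepsilon}{P}$ fraction of the nodes, while cutting few edges. Papp, Böhnlein and Yzelman showed that if nodes may be replicated, the optimum is NP-hard to approximate to any finite factor. They also measured, with integer programming, how the replicating cost compares to the non-replicating optimum. We ask what an efficient algorithm can guarantee in this second comparison.

We give a randomized algorithm, polynomial for fixed $P$ and $\varepsilon$, that finds a partitioning with replication of cost $O(\frac{\log P}{\varepsilon})$ times the non-replicating optimum, under exactly the same balance constraint. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this ratio is optimal up to a constant factor on weighted graphs whenever $\frac{\log P}{\varepsilon}$ exceeds an absolute constant. For $P=2$, unit node weights and at least $\frac{2}{1-\varepsilon}$ nodes, the ratio improves to $O(\frac{1-\varepsilon}{\varepsilon})$, which is below $1$ for $\varepsilon$ close to $1$. For hyperedges of size at most $r$, we obtain $O(\frac{r^2\log P}{\varepsilon})$. With unbounded hyperedges and node weights, the task is as hard as approximating smallest $k$-edge subgraph.

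## 1 Introduction

A parallel computation must fit on its processors and should move little data between them. Graph partitioning models the first requirement by a balance constraint and the second by the weight of the cut edges. The balance constraint is often a physical limit, such as the memory of a device, so an algorithm cannot exceed it even slightly.

With imbalance $\varepsilon$, the processors together have room for $1+\varepsilon$ times the graph. *Replication* uses the spare room for extra copies of nodes, and an edge is free if some processor holds both of its endpoints. Papp, Böhnlein and Yzelman [1] studied this model from two sides. They proved that the replicating optimum is NP-hard to approximate to any finite factor. They also computed the *cost reduction ratio*, the replicating cost divided by the non-replicating cost at the same $\varepsilon$, on instances small enough for an integer programming solver.

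Their hardness result does not limit the cost reduction ratio, since the two compare against different optima. Yet the non-replicating optimum is the natural benchmark for someone deciding whether to use replication. What ratio to this benchmark can a polynomial-time algorithm guarantee? Must it grow with the size of the graph? Can it be smaller than $1$?

We show that the ratio need not grow with the graph. For fixed $P$ and $\varepsilon$, a randomized polynomial-time algorithm achieves $O(\frac{\log P}{\varepsilon})$ without exceeding any capacity. In comparison, the classical guarantee for bisection without replication is $O(\log n)$ [2], and a constant is impossible under the Small-Set Expansion Hypothesis (SSEH) [3]. Thus replication, whose own optimum is inapproximable, makes it possible to come within a constant factor of the classical optimum at no extra memory.

Under SSEH, the dependence on both $P$ and $\varepsilon$ is optimal on weighted graphs once $\frac{\log P}{\varepsilon}$ is large enough. For two processors, unit node weights and $\varepsilon$ close to $1$, the ratio on large graphs falls below $1$. The constant ratio extends to hypergraphs with bounded hyperedges, such as the Mixture of Experts hypergraphs of [1], and we show that some restriction of this kind is needed. Our running time is exponential in a polynomial of $P/\varepsilon$, so these are complexity results rather than a practical method.

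## 2 Related Work

Without replication, Räcke [2] gives an $O(\log n)$-approximation for minimum bisection. Krauthgamer, Naor and Schwartz [4] obtain $O(\sqrt{\log n\log P})$ if the parts may be twice as large as in a perfectly balanced optimum. Raghavendra, Steurer and Tulsiani [3] rule out constant factors under SSEH, and our lower bound is a short deduction from their theorem. Papp, Anegg and Yzelman [5] relate hypergraph partitioning to smallest $k$-edge subgraph; we adapt their idea for large hyperedges.

Replicated hypergraph partitioning has also been studied algorithmically by Selvitopi, Turk and Aykanat [6], Yazici and Aykanat [7], and Kayyoor, Deshpande and Khuller [8], with a focus on heuristics.

The closest work is that of Makarychev, Makarychev, Shan and Vijayaraghavan [9] on partitioning with buffers. They show that buffers of relative size $\varepsilon$ remove the square-root loss from higher-order Cheeger inequalities, at the price of a factor $O(\frac{\log P}{\varepsilon})$. They also give an $O(\frac1\varepsilon)$ pseudo-approximation for buffered balanced cut. The idea that a thin overlap lets one pay only the squared length of an edge, and the form of our ratio, both appear there. Their results do not keep the parts within the capacities of the optimum. Doing so at no further loss is our main contribution.

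We use several known techniques. Raghavendra and Tan [10] obtain approximate balance by rounding weakly correlated vectors with Gaussian thresholds. We find such vectors by an energy-increment argument in the style of Frieze and Kannan [11]. Assigning nodes by the largest of several Gaussian projections is due to Frieze and Jerrum [12], and our program for small sets uses spreading constraints similar to those of Bansal et al. [13].

## 3 Background & problem definitions

### 3.1 Preliminaries

The input is a hypergraph $(V,E)$ on $n$ nodes whose hyperedges have size at most $r$; graphs are the case $r=2$. Nodes have positive rational weights $\omega_v$, scaled so that $\omega(V)=1$. Hyperedges have positive weights $\mu(e)$, which our algorithms scale to integers. In a graph, $\mu(A,B)$ is the weight of the edges between disjoint sets $A$ and $B$. We assume $P\ge2$ and $\varepsilon\in(0,1)$, and write $[P]=\{1,\dots,P\}$.

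The $O(\cdot)$ notation hides only absolute constants. As usual in semidefinite rounding, we treat the solution of convex programs, real arithmetic and Gaussian sampling as exact.

### 3.2 Graph and hypergraph partitioning

**Without replication.** A partitioning consists of disjoint sets $V_1,\dots,V_P$ covering $V$. It is *balanced* if $\omega(V_i)\le b_i$ for all $i$, where $b_i=\frac{1+\varepsilon}{P}$ unless stated otherwise. Its cost is $\sum_e\mu(e)(\lambda_e-1)$, where $\lambda_e$ is the smallest number of parts whose union contains $e$. We assume that a balanced partitioning exists, and denote the minimum cost of one by $\mathrm{OPT}$.

**With replication.** Following [1], the sets $V_i$ may now overlap, while balance and cost are defined as before. An algorithm has *ratio* $\alpha$ if, with probability at least $\frac12$, it returns a balanced partitioning with replication of cost at most $\alpha\cdot\mathrm{OPT}$. Throughout the paper, $\mathrm{OPT}$ is the optimum *without* replication.

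## 4 Theoretical results

The main obstacle is that the optimum may fill most processors completely. The border between two full processors cannot be copied onto either of them. A rounding error of one node cannot be repaired greedily either, since removing a node from a dense part may cost far more than $\mathrm{OPT}$.

We state the results with proof sketches here, and give the complete proofs in Appendix A.

### 4.1 Graph partitioning

The algorithm works for arbitrary capacities, as long as their total leaves some slack.

**Theorem 4.1.** *For graphs and any capacities with $\sum_i b_i\ge1+\varepsilon$, there is a randomized algorithm with ratio $O(\frac{\log P}{\varepsilon})$. Its running time is $2^{\mathrm{poly}(P/\varepsilon)}$ times a polynomial in the input size.*

*Proof sketch.* A semidefinite relaxation gives each node a home processor, together with a vector that measures how uncertain this choice is. We evict nodes from their homes with probability proportional to this uncertainty, capped at $1$. The evicted nodes and copies of a thin layer around them form a pool. We divide the pool, again with thin overlaps, among the processors that have room. A bounded search makes the vectors weakly correlated, so the loads are concentrated.

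Concentration does not help a processor whose nodes have very little uncertainty in total. The search ensures that the optimum also moves only a small set away from such a processor. We remove its excess with a second semidefinite program, evicting many more nodes than necessary and then keeping only the cheapest evictions. The copies needed for this step have so little weight that every processor with room can store them all. ∎

For two processors, the ratio tends to $0$ as $\varepsilon$ tends to $1$.

**Corollary 4.2.** *For $P=2$ and graphs with unit node weights and $n\ge\frac2{1-\varepsilon}$, ratio $O(\frac{1-\varepsilon}{\varepsilon})$ is achievable in the same running time.*

*Proof.* An optimal bipartitioning also respects the capacities $b_1=\frac{1+\varepsilon}2$ and $b_2=\frac12$, after possibly swapping its parts. These sum to $1+\frac\varepsilon2$, so Theorem 4.1 gives sets $V_1,V_2$ within these capacities at cost $O(\mathrm{OPT}/\varepsilon)$. This cost equals $\mu(U,V\setminus V_1)$, where $U=V\setminus V_2$ has at least $n/2$ nodes.

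Let $q=\lceil\frac{1-\varepsilon}2n\rceil\le(1-\varepsilon)n$. Keep the $q$ nodes of $U$ with the least edge weight to $V\setminus V_1$, and copy the rest of $U$ into $V_2$. Then $|V_2|=n-q\le\frac{1+\varepsilon}2n$, and the cost is multiplied by at most $q/|U|\le2(1-\varepsilon)$. ∎

The factor $1-\varepsilon$ is the right one. On a clique, every balanced partitioning with replication costs at least $q^2$, while $\mathrm{OPT}\le q(n-q)$. Hence no ratio below $\frac{1-\varepsilon}{1+\varepsilon}$ is possible.

The factor $\frac{\log P}{\varepsilon}$ is needed for computational reasons.

**Theorem 4.3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c,C>0$ such that for all fixed $P,\varepsilon$ with $\frac{\ln P}{\varepsilon}\ge C$, no randomized polynomial-time algorithm has ratio $c\cdot\frac{\ln P}{\varepsilon}$ on graphs with node and edge weights.*

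*Proof sketch.* By [3], it is hard to distinguish graphs with a perfectly balanced partitioning of relative cost $O(\nu)$ from graphs whose sets expand as in Gaussian space with noise $\nu/2$. For a suitable $\nu=\Theta(\varepsilon^2/\log P)$, any $P$ sets of weight $\frac{1+\varepsilon}P$ in a graph of the second kind leave an $\Omega(\varepsilon)$ fraction of the edges uncovered. ∎

### 4.2 Hypergraph partitioning

The same algorithm handles the set cover cost $\lambda_e-1$ on small hyperedges.

**Theorem 4.4.** *For hypergraphs with hyperedges of size at most $r$, Theorem 4.1 holds with ratio $O(\frac{r^2\log P}{\varepsilon})$.*

Large hyperedges behave differently. The *smallest $k$-edge subgraph* problem asks for $k$ edges of a graph with as few endpoints as possible. Under the exponential time hypothesis, it has no polynomial-time approximation even to a polylogarithmic factor [14].

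**Lemma 4.5.** *Fix $P=2$ and $\varepsilon\in(0,1)$. A polynomial-time algorithm with ratio $\alpha(n)$ on node-weighted hypergraphs of unbounded hyperedge size gives an $\alpha(m+2)$-approximation for smallest $k$-edge subgraph on graphs with $m$ edges.*

## 5 Conclusion

For fixed $P$ and $\varepsilon$, replication lets an efficient algorithm come within a factor $O(\frac{\log P}{\varepsilon})$ of the classical graph partitioning optimum under unchanged capacities. Under the assumptions of Theorem 4.3, this is the best possible order.

Two questions remain open. Our algorithm may copy a node onto many processors, and we do not know whether two copies per node, as in the ILP/D model of [1], suffice for $P\ge3$. We also do not know the right dependence on $r$.

## A Theoretical results

Sections A.1–A.4 develop four tools for graphs, and Section A.5 combines them. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use two standard facts.

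- **(G1)** Let $X,X'$ be standard Gaussian vectors whose coordinate pairs $(X_i,X'_i)$ are independent and jointly Gaussian with correlation $\rho$. Then $|\mathrm{Cov}(f(X),f'(X'))|\le|\rho|\sqrt{\mathrm{Var}f(X)\,\mathrm{Var}f'(X')}$. This is Gebelein's inequality, which follows from the Hermite expansion.
- **(G2)** For $y\in(0,1)$ we have $\varphi(\Phi^{-1}(y))\le y\sqrt{2\ln(1/y)}$. The expected maximum of at most $P$ standard Gaussians is at most $\sqrt{2\ln P}$.

### A.1 Evicting nodes

**Lemma A.1.** *Let $\xi,\xi'$ be jointly Gaussian standard variables with correlation $\rho$, and let $m,\eta\in(0,1]$. Then*
$$\Pr\big[\Phi(\xi)\le m,\ \Phi(\xi')>m+\eta\sqrt m\,\big]\le4(1-\rho)\,m/\eta .$$

*Proof.* We may assume $m+\eta\sqrt m<1$. Define $t,w$ by $\Phi(t)=m$ and $\Phi(t+w)=m+\eta\sqrt m$. By symmetry, $\xi'-\xi$ has mean zero on the event that both variables are at most $t$. Hence
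$$w\Pr[\xi\le t,\ \xi'>t+w]\le\mathbb E\big[(\xi'-\xi)\mathbf 1_{\xi\le t<\xi'}\big]=\mathbb E\big[(\xi'-\xi)\mathbf 1_{\xi\le t}\big]=(1-\rho)\varphi(t).$$
Let $L=\sqrt{2\ln(1/m)}$. By (G2), we have $\varphi(t)\le mL$ and
$$w=\int_m^{m+\eta\sqrt m}\frac{dy}{\varphi(\Phi^{-1}(y))}\ge\frac{\ln(1+\eta/\sqrt m)}{L}\ge\frac{\eta\ln(1/\sqrt m)}{L}=\frac{\eta L}4,$$
where we used $\ln(1+\eta x)\ge\eta\ln(1+x)$. Thus $\varphi(t)/w\le4m/\eta$. ∎

Given vectors $y_v$ and a width $\eta\in(0,1]$, the *eviction procedure* works as follows. Let $a_v=\min(1,\|y_v\|)$. Let $\hat y_v$ be the unit vector in the direction of $y_v$, chosen arbitrarily if $y_v=0$, and let $\rho_{uv}=\langle\hat y_u,\hat y_v\rangle$. Draw a standard Gaussian vector $g$, set $U_v=\Phi(\langle g,\hat y_v\rangle)$, and return
$$A=\{v:U_v\le a_v^2\}\ \subseteq\ Z=\{v:U_v\le a_v^2+\eta a_v\}.$$

**Lemma A.2.** *For all nodes $u,v$:*

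- *(a) $\Pr[v\in A]=a_v^2$ and $\Pr[v\in Z\setminus A]\le\eta a_v$;*
- *(b) $|\mathrm{Cov}(\mathbf 1_{u\in A},\mathbf 1_{v\in A})|\le|\langle y_u,y_v\rangle|$;*
- *(c) $\Pr[u\in A,\ v\notin Z]\le21\,\|y_u-y_v\|^2/\eta$;*
- *(d) $a_u^2(1-\rho_{uv})\le8\,\|y_u-y_v\|^2$.*

*Proof.* Part (a) holds because $U_v$ is uniform on $(0,1)$, and (b) follows from (G1). Projection onto the unit ball does not increase distances, so
$$d^2:=(a_u-a_v)^2+2a_ua_v(1-\rho_{uv})\le\|y_u-y_v\|^2 .$$
If $a_u=0$ or $a_u\ge2a_v$, then $a_u^2\le4d^2$, which gives (c) and (d). Now assume $0<a_u<2a_v$. Then $a_u^2(1-\rho_{uv})\le d^2$, which gives (d).

For (c), let $m=\min(a_u^2,\ a_v^2+\eta a_v/2)$, and note that $\sqrt m\le2a_v$. If $u\in A$ and $v\notin Z$, then one of two events occurs.

The first is $m<U_u\le a_u^2$. Since $x-c\le x^2/(4c)$ for $c>0$, its probability is at most
$$\frac{(a_u^2-a_v^2)^2}{2\eta a_v}\le\frac{9a_v^2d^2}{2\eta a_v}\le\frac{5d^2}\eta .$$
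The second is that $U_u\le m$ and $U_v>m+\eta a_v/2\ge m+\frac\eta4\sqrt m$. By Lemma A.1, its probability is at most $16(1-\rho_{uv})a_u^2/\eta\le16d^2/\eta$. ∎

### A.2 Removing a small excess exactly

In the next lemma, $k$ may be arbitrarily small compared to $\sigma$.

**Lemma A.3.** *Let $R\subseteq H\subseteq V$ satisfy $0<k\le\omega(R)\le\sigma$. Given only $H$, $k$ and $\sigma$, a randomized polynomial-time algorithm finds, with probability at least $1-\frac1{10P}$, sets $A\subseteq Y\subseteq H$ with*
$$\omega(A)\ge k,\qquad\omega(Y)\le112\sqrt\sigma,\qquad\mu(A,H\setminus Y)=O(\mu(R,H\setminus R)).$$

*Proof.* We try every budget $\beta$ that is $0$ or a power of two up to $2\mu(E)$. One of them satisfies $\mu(R,H\setminus R)\le\beta\le2\mu(R,H\setminus R)$. For this budget, we describe a run that succeeds with probability at least $\frac38$. It then suffices to make $O(\log P)$ runs per budget, and keep the cheapest output that meets both weight bounds.

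*The relaxation.* Call vectors $(t_v)_{v\in H}$ *admissible* if $\|t_v\|\le1$ and $\langle t_u,t_v\rangle\ge0$ for all $u,v$, and
$$\sum_v\omega_v\|t_v\|^2\le\sigma,\qquad\sum_u\omega_u\langle t_u,t_v\rangle\le\sigma\|t_v\|^2\ \ \forall v,\qquad\sum_{uv\in E,\ u,v\in H}\mu(uv)\|t_u-t_v\|^2\le\beta .$$
Call a node $u$ *eligible* if some admissible family has $\|t_u\|=1$. Testing this is a semidefinite program. The indicator of $R$ is admissible, so every node of $R$ is eligible. We can therefore compute an admissible family that vanishes on all ineligible nodes and satisfies $\sum_v\omega_vs_v\ge k$, where $s_v=\|t_v\|^2$.

*Amplification.* Call $v$ *light* if $s_v\le\frac12$, and let $d=\sum_{v\text{ light}}\omega_vs_v\le\sigma$. Set $N=32\sigma/d$, or $N=32$ if $d=0$. Run the eviction procedure with $y_v=\sqrt N\,t_v$ and $\eta=1$, obtaining $A'\subseteq Y'$. Define the fractional selection
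$$f_v=\mathbf 1_{v\in A'}\cdot\min\big(1,\ 2\max(s_v,1/N)\big).$$
Each of the following three statements fails with probability at most $\frac18$.

1. *$\sum_v\omega_vf_v\ge k$.* Nodes that are not light have $f_v=1\ge s_v$. Light nodes have $\mathbb Ef_v=2s_v$. The value $f_v$ is random only if $s_v<1/N$, in which case $f_v=\frac2N\mathbf 1_{v\in A'}$. So the light nodes contribute a sum with mean $2d$. If $d>0$, Lemma A.2(b) bounds its variance by
$$\frac4{N^2}\sum_{u,v\text{ light}}\omega_u\omega_vN\langle t_u,t_v\rangle\le\frac{4\sigma d}N=\frac{d^2}8 .$$
By Chebyshev's inequality, this sum is at least $d$ with probability at least $\frac78$. If $d=0$, this always holds.

2. *$\omega(Y')\le96\sqrt\sigma$.* The nodes that are not light weigh at most $2\sigma$, so $\sum_v\omega_va_v^2\le2\sigma+Nd\le34\sigma$. By Cauchy–Schwarz, $\mathbb E\,\omega(Y')\le2\sum_v\omega_va_v\le12\sqrt\sigma$. Apply Markov's inequality.

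3. *$\sum_uf_up_u=O(\beta)$, where $p_u=\mu(\{u\},H\setminus Y')$ is the price of $u\in A'$.* Consider an ordered pair $u,v$. If $s_u\le4/N$, then $f_u\le\frac8N\mathbf 1_{u\in A'}$, and Lemma A.2(c) gives $\mathbb E[f_u\mathbf 1_{v\notin Y'}]\le168\|t_u-t_v\|^2$. If $s_u>4/N$, then $v\notin Y'$ implies $s_v<1/N<s_u/4$, and hence $f_u\le2s_u\le8\|t_u-t_v\|^2$. So the expected sum is at most $336\beta$. Apply Markov's inequality.

*Rounding.* Sort $A'$ by increasing $p_u/\omega_u$. Let $A$ be the shortest prefix of weight at least $k$, which exists by statement 1, and let $u^*$ be its last node. This order solves the fractional knapsack problem of selecting weight $k$ at minimum price. As $f$ is feasible for that problem, the nodes of $A\setminus\{u^*\}$ have total price $O(\beta)$.

Since $u^*\in A'$, we have $t_{u^*}\ne0$, so $u^*$ is eligible. Run the eviction procedure with $\eta=1$ on an admissible family that witnesses this, and let $Y''$ be the larger of the two sets returned. This run always evicts $u^*$. Lemma A.2 gives $\mathbb E\,\omega(Y'')\le2\sqrt\sigma$ and $\mathbb E\,\mu(\{u^*\},H\setminus Y'')\le21\beta$. Each quantity exceeds $8$ times its bound with probability at most $\frac18$.

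Hence $A$ and $Y=Y'\cup Y''$ satisfy the lemma with probability at least $1-\frac58$. ∎

### A.3 Splitting the pool

**Lemma A.4.** *Let $\emptyset\ne I\subseteq[P]$, let $c_i>0$ for $i\in I$, and let $\hat y_v$ be unit vectors with inner products $\rho_{uv}$. One can sample lists $L_v\subseteq I$ and owners $o(v)\in L_v$ such that:*

- *(a) $\Pr[i\in L_v]\le(1+\frac\varepsilon2)\,c_i/\sum_{j\in I}c_j$;*
- *(b) $|\mathrm{Cov}(\mathbf 1_{i\in L_u},\mathbf 1_{i\in L_v})|\le|\rho_{uv}|$;*
- *(c) $\Pr[o(u)\notin L_v]\le\frac{16\ln P}\varepsilon(1-\rho_{uv})$.*

*Proof.* Set $\tau=\frac\varepsilon{8\ln P}<1$ and $\theta=\frac\varepsilon{4\sqrt{2\ln P}}$. Let $\pi$ be the probability vector on $I$ proportional to $c_i^{1/(1-\tau)}$. By concavity, $\sum_i\pi_i^{1-\tau}\le P^\tau=e^{\varepsilon/8}$, so
$$\pi_i^{1-\tau}\le e^{\varepsilon/8}\,c_i\Big/\sum_jc_j .$$

Let $X$ be a standard Gaussian vector in $\mathbb R^I$. The convex function $\gamma\mapsto\mathbb E\max_i(X_i+\gamma_i)-\sum_i\pi_i\gamma_i$ is unchanged by adding a constant to all coordinates. It is at least $\min_i\pi_i\cdot(\max_i\gamma_i-\min_i\gamma_i)$, so it has a minimizer $\gamma$. Its gradient vanishes there. This means that the region $F_i$ in which $i$ maximizes $X_i+\gamma_i$ has probability $\pi_i$.

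Draw independent standard Gaussian vectors $g_i$ for $i\in I$, and give node $v$ the scores $\langle g_i,\hat y_v\rangle+\gamma_i$. Let $o(v)$ be the index with the highest score, and let $L_v$ contain all indices whose score is within $\theta$ of the highest. Part (b) follows from (G1).

For (a), let $e_i$ be the $i$-th unit vector. A change of variables and Hölder's inequality give
$$\Pr[i\in L_v]=\Pr[X+\theta e_i\in F_i]=\mathbb E\big[\mathbf 1_{X\in F_i}\,e^{\theta X_i-\theta^2/2}\big]\le\pi_i^{1-\tau}e^{\theta^2/(2\tau)} .$$
The claim follows because $\theta^2/(2\tau)=\varepsilon/8$ and $e^{\varepsilon/4}\le1+\varepsilon/2$.

For (c), let $X_i=\langle g_i,\hat y_u\rangle$ and $X'_i=\langle g_i,\hat y_v\rangle$, and consider
$$\Delta=(X_{o(u)}-X_{o(v)})+(X'_{o(v)}-X'_{o(u)}).$$
The offsets cancel, so $\Delta$ is the lead of $o(u)$ over $o(v)$ in the scores of $u$, plus the lead of $o(v)$ over $o(u)$ in the scores of $v$. Thus $\Delta\ge0$, and $\Delta>\theta$ if $o(u)\notin L_v$. From $\mathbb E[X'\mid X]=\rho_{uv}X$, symmetry and (G2), we get
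$$\mathbb E\Delta=2(1-\rho_{uv})\,\mathbb EX_{o(u)}\le2(1-\rho_{uv})\sqrt{2\ln P}.$$
Markov's inequality gives (c). ∎

### A.4 Finding a good relaxation

A *candidate* gives each node $v$ a probability vector $x_v\in\mathbb R^P$, a *home* $h(v)$ that maximizes $x_{v,i}$, and a vector $z_v$ with $\|z_v\|^2\ge1-x_{v,h(v)}$. We write
$$H_i=\{v:h(v)=i\},\qquad D_i=\sum_{v\in H_i}\omega_v(1-x_{v,i}).$$

**Lemma A.5.** *Let $S_1,\dots,S_P$ be an unknown partitioning of a graph without replication, let $W$ be its cost, and let $\delta\in(0,1)$. In time $2^{\mathrm{poly}(P/\delta)}$ times a polynomial, one can list candidates such that at least one satisfies:*

- *(R1) $\sum_{uv\in E}\mu(uv)\big(\|x_u-x_v\|^2+\|z_u-z_v\|^2\big)\le4W$;*
- *(R2) $\sum_{u,v}\omega_u\omega_v|\langle z_u,z_v\rangle|\le\sqrt P\,\delta$;*
- *(R3) $\omega(H_i\setminus S_i)\le D_i+\delta$ for all $i$.*

*Proof.* By trying $0$ and the powers of two, we may assume that we know some $T\in[W,2W]$. Consider vectors $x$ and symmetric matrices $M$, indexed by $V\times[P]$, with
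$$M\succeq xx^\top,\qquad M_{vi,vi}=x_{v,i},\qquad\sum_ix_{v,i}=1,\qquad\sum_{uv\in E}\mu(uv)\sum_i(x_{u,i}+x_{v,i}-2M_{ui,vi})\le2T .$$
These form a compact convex set $\mathcal K$, on which $0\le x_{v,i}\le1$. It contains $(\chi,\chi\chi^\top)$, where $\chi_{v,i}=\mathbf 1_{v\in S_i}$.

Each point of $\mathcal K$ yields a candidate. Write $K=M-xx^\top$ as the Gram matrix of vectors $z_{v,i}$, and let $z_v$ be the concatenation of $z_{v,1},\dots,z_{v,P}$. Then $\|z_v\|^2=1-\|x_v\|^2\ge1-x_{v,h(v)}$. The inner sum in the last constraint equals $\|x_u-x_v\|^2+\|z_u-z_v\|^2$, so (R1) holds.

Let $\Omega$ be the diagonal matrix with entry $\omega_v$ at $(v,i)$. Put $\bar x=\Omega^{1/2}x$, $\bar M=\Omega^{1/2}M\Omega^{1/2}$ and $\bar K=\Omega^{1/2}K\Omega^{1/2}$. We use the Euclidean norm given by $\|(x,M)\|^2=\|\bar x\|^2+\|\bar M\|_F^2$. This is at most $2$ on $\mathcal K$, since $\|\bar x\|\le1$ and $\|\bar M\|_F\le\mathrm{tr}\,\bar M=1$.

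We build a search tree of convex sets with root $\mathcal K$. For each set, we compute its point $(x,M)$ of minimum norm and list the resulting candidate. Each child adds one of the following constraints on the variables $(x',M')$, and empty children are discarded.

- For each $i\in[P]$, one child requires $\sum_{v\in H_i}\omega_v(1-x'_{v,i})\ge D_i+\delta$.
- If $\bar K$ has a unit eigenvector $f$ with eigenvalue above $\delta^2$, fix one and let $m=f^\top\bar x\in[-1,1]$. Three more children require, respectively,
$$f^\top\bar x'\ge m+\tfrac\delta2,\qquad f^\top\bar x'\le m-\tfrac\delta2,\qquad f^\top\bar M'f-2m\,f^\top\bar x'+m^2\le\tfrac{\delta^2}4 .$$

Every point of a child has distance at least $\delta^2/4$ from $(x,M)$. For the last constraint, this holds because its left side exceeds $\delta^2$ at $(x,M)$ and is $3$-Lipschitz. The other constraints are $1$-Lipschitz and are violated at $(x,M)$ by at least $\delta/2$.

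If $p$ is the minimum-norm point of a convex set, then $\|p'\|^2\ge\|p\|^2+\|p'-p\|^2$ for all $p'$ in the set. So the minimum squared norm grows by at least $\delta^4/16$ per level. The tree therefore has depth at most $32/\delta^4$, and each set has at most $P+3$ children.

Descend from the root through sets that contain $(\chi,\chi\chi^\top)$, until no child contains this point. At the final set, (R3) holds because $\chi$ violates the first $P$ constraints. The point $(\chi,\chi\chi^\top)$ always satisfies one of the three eigenvector constraints, as the left side of the third equals $(f^\top\bar\chi-m)^2$. So these children were not created, and all eigenvalues of $\bar K$ are at most $\delta^2$. Since $\mathrm{tr}\,\bar K\le1$, we get $\|\bar K\|_F\le\delta$. By Cauchy–Schwarz,
$$\sum_{u,v}\omega_u\omega_v|\langle z_u,z_v\rangle|\le\Big(\sum_{u,v}\omega_u\omega_v\Big(\sum_iK_{ui,vi}\Big)^2\Big)^{1/2}\le\sqrt P\,\|\bar K\|_F\le\sqrt P\,\delta .\qquad∎$$

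### A.5 Proof of Theorems 4.1 and 4.4

Replace each hyperedge $e$ by a clique with edge weights $\mu(e)$, adding up parallel edges. Let $S_1,\dots,S_P$ be an optimal non-replicating partitioning of the input. Its cost in the new graph is $W\le\binom r2\mathrm{OPT}$. We construct a balanced partitioning with replication whose cost in the input hypergraph is $O(\frac{\log P}\varepsilon W)$.

Set $\sigma=\big(\frac\varepsilon{1000P^2}\big)^2$ and $\delta=\big(\frac\varepsilon{2P}\big)^{C_0}$, where the absolute constant $C_0$ is large enough that
$$\delta\le\frac\sigma{4P},\qquad P\cdot16\sqrt P\delta\cdot\Big(\frac{4P}\sigma\Big)^2\le\frac1{10},\qquad P\cdot8(\sqrt P\delta)^{1/2}\cdot\Big(\frac{8P}\varepsilon\Big)^2\le\frac1{10}.\tag{1}$$

**The algorithm.** We run the following steps on each candidate from Lemma A.5, and return the cheapest output that covers $V$ and is balanced. Call processor $i$ *loose* if $D_i\ge\sigma/2$, and *tight* otherwise.

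1. Run the eviction procedure with $y_v=4z_v$ and $\eta=\varepsilon/40$, obtaining $A_0\subseteq Z$. We call $Z$ the pool.
2. For each tight $i$ with $\omega(H_i)>b_i$, apply Lemma A.3 to $H_i$ with $k=\omega(H_i)-b_i$, obtaining $A_i\subseteq Y_i$. For all other $i\in[P]$, set $A_i=Y_i=\emptyset$. Let $Y=\bigcup_iY_i$.
3. Let $B_i=H_i\setminus(A_0\cup A_i)$, $c_i=b_i-\omega(B_i)-\frac\varepsilon{4P}$ and $I=\{i:c_i>0\}$. Abandon the run if $I=\emptyset$. Otherwise apply Lemma A.4 to the directions $\hat y_v$ from step 1, and output
$$V_i=\begin{cases}B_i\cup Y\cup\{v\in Z:i\in L_v\}&\text{if }i\in I,\\ B_i&\text{otherwise.}\end{cases}$$

We analyze a candidate that satisfies (R1)–(R3). There will be five failure events, each of probability at most $\frac1{10}$. Since $\omega(S_i)\le b_i$, we have
$$\omega(H_i)-b_i\le\omega(H_i\setminus S_i)\le D_i+\delta .\tag{2}$$

**Tight processors.** By (1) and (2), each call in step 2 meets the hypothesis of Lemma A.3 with $R=H_i\setminus S_i$. Except with probability $\frac1{10}$, all calls succeed. Then $\omega(B_i)\le b_i$ for all tight $i$, and
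$$\omega(Y)\le112P\sqrt\sigma\le\frac\varepsilon{8P},\qquad\sum_i\mu(A_i,H_i\setminus Y_i)=O(W).\tag{3}$$
The second bound holds because the $H_i$ are disjoint and every edge between $H_i\setminus S_i$ and $H_i\cap S_i$ contributes to $W$.

**Loose processors.** For $v\in H_i$, the value $1-x_{v,i}$ is at most $1-\frac1P$ and at most $\|z_v\|^2$. Hence $\min(1,16\|z_v\|^2)\ge(1+\frac1P)(1-x_{v,i})$. For loose $i$, this gives
$$\mathbb E\,\omega(A_0\cap H_i)\ge D_i+\frac\sigma{2P}.$$
The variance is at most $16\sqrt P\delta$, by Lemma A.2(b) and (R2). By Chebyshev's inequality and (1), except with probability $\frac1{10}$, every loose $i$ has $\omega(A_0\cap H_i)\ge D_i+\delta$. Then (2) gives $\omega(B_i)\le b_i$.

**The pool.** By Lemma A.2(a) and Markov's inequality, $\omega(Z\setminus A_0)\le\varepsilon/4$ except with probability $\frac1{10}$. In that case,
$$\sum_{i\in I}c_i\ge\sum_{i\in[P]}c_i\ge\omega(A_0)+\frac{3\varepsilon}4\ge\omega(Z)+\frac\varepsilon2\ge\Big(1+\frac\varepsilon2\Big)\omega(Z).$$
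In particular, $I\ne\emptyset$, so the output covers $V$.

Condition on such an outcome of steps 1 and 2. By Lemma A.4, the weight of $\{v\in Z:i\in L_v\}$ has mean at most $c_i$ and variance at most $Q=\sum_{u,v\in Z}\omega_u\omega_v|\rho_{uv}|$. Over the randomness of step 1,
$$\Pr[u,v\in Z]\cdot|\rho_{uv}|\le2\min(a_u,a_v)|\rho_{uv}|\le2\sqrt{|\langle y_u,y_v\rangle|}.$$
So Jensen's inequality and (R2) give $\mathbb EQ\le8(\sqrt P\delta)^{1/2}$. Apply Chebyshev's inequality conditionally, average over steps 1 and 2, and use (1). Except with a further probability $\frac1{10}$, each $i\in I$ receives pool weight at most $c_i+\frac\varepsilon{8P}$. Together with (3), this gives
$$\omega(V_i)\le\omega(B_i)+c_i+\frac\varepsilon{4P}=b_i\qquad\text{for all }i\in I.$$
For $i\notin I$ we already know that $\omega(V_i)=\omega(B_i)\le b_i$. The output is therefore balanced.

**The cost.** Call an ordered pair $(u,v)$ of adjacent nodes *bad* in the following four cases.

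- *$u\notin A_0$ and $h(u)\ne h(v)$.* Here $\|z_u\|^2<\frac1{16}$, so $x_{u,h(u)}>\frac{15}{16}$, while $x_{v,h(u)}\le\frac12$. Thus $\|x_u-x_v\|^2>\frac16$, and these pairs have weight $O(W)$ by (R1).
- *$u\in A_0$ and $v\notin Z$.* By Lemma A.2(c) and (R1), their expected weight is $O(W/\varepsilon)$.
- *$u\in A_0$, $v\in Z$ and $o(u)\notin L_v$.* By Lemma A.4(c), this has probability at most $\frac{16\ln P}\varepsilon a_u^2(1-\rho_{uv})$. By Lemma A.2(d) and (R1), their expected weight is $O(\frac{\log P}\varepsilon W)$.
- *$u\in A_i$ and $v\in H_i\setminus Y_i$ for some $i\in[P]$.* Their weight is $O(W)$ by (3).

Apply Markov's inequality to the two middle cases together. Except with probability $\frac1{10}$, the bad pairs have total weight $O(\frac{\log P}\varepsilon W)$.

Now fix a hyperedge $e$. We choose a node $u\in e$ and a processor $j$ as follows.

- If $e$ meets $A_0$, take $u\in e\cap A_0$ and $j=o(u)$.
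- Otherwise, if $e$ meets some $A_i$, take $u\in e\cap A_i$ and any $j\in I$.
- Otherwise, take any $u\in e$ and $j=h(u)$.

In each case, $V_j$ contains $u$ and every $v\in e$ for which $(u,v)$ is not bad. So $\lambda_e-1$ is at most the number of bad pairs inside $e$. Summing over $e$, the cost of the output is at most the total weight of the bad pairs.

With probability at least $\frac12$, none of the five failure events occurs. This proves both theorems. ∎

### A.6 Proof of Theorem 4.3

View a weighted graph as a symmetric probability distribution on ordered pairs of nodes, and let $\omega$ be its marginal. Loops are allowed and are never cut. Write $G(S,S')$ for the probability of $S\times S'$. For standard Gaussians $\xi,\xi'$ with correlation $1-\nu/2$, let
$$\Gamma(m)=\Pr[\Phi(\xi)\le m,\ \Phi(\xi')\le m].$$
We use the following form of [3, Theorem 3.5], in which the term $\nu+o(\nu)$ is bounded by $2\nu$.

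> Assume SSEH. There is a constant $\nu_0\in(0,1)$ such that for all $P$, all $\nu\in(0,\nu_0]$ and all $\gamma>0$, it is NP-hard to distinguish the following cases.
>
> **Yes:** there are disjoint sets $S_1,\dots,S_P$ with $\omega(S_i)=1/P$ and $G(S_i,V\setminus S_i)\le2\nu/P$.
>
> **No:** every set $S$ satisfies $G(S,S)\le\Gamma(\omega(S))+\gamma$.

Choose $\nu=(56\varepsilon)^2/\ln P$ and $\gamma=\frac\varepsilon{4P}$. If $\frac{\ln P}\varepsilon\ge C:=56^2/\nu_0$, then $\nu\le\nu_0$. In the Yes case, $\mathrm{OPT}\le2\nu$.

For the No case, we first bound $\Gamma(1/P)$. Let $\bar\Phi=1-\Phi$, take $t\ge0$ with $\bar\Phi(t)=1/P$, and put $\kappa=\varphi(t)/\bar\Phi(t)$. Since $\bar\Phi$ is log-concave, we have $\bar\Phi(t+x)\le e^{-\kappa x}/P$ for all real $x$. Taking $x=-t$ and using the standard bounds $\kappa\ge t$ and $\kappa\ge\sqrt{2/\pi}$, we get $\ln P\le\ln2+\kappa t\le4\kappa^2$.

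Write $\xi,\xi'=\sqrt{1-s^2}\,X\pm sX'$, where $X,X'$ are independent standard Gaussians and $s=\sqrt\nu/2$. Then $\kappa s\ge14\varepsilon$. By symmetry, $\Gamma(1/P)$ is the probability that $\xi,\xi'\ge t$, and this event implies $X\ge t+s|X'|$. The density of $|X'|$ is below $1$, so
$$P\,\Gamma(1/P)\le\mathbb E\,e^{-14\varepsilon|X'|}\le\int_0^1e^{-14\varepsilon x}\,dx\le\frac1{1+7\varepsilon}.$$
The last step uses $e^{-y}\ge\frac{2-y}{2+y}$ for $y\ge0$.

Next, $\Pr[\Phi(\xi')\le m\mid\Phi(\xi)=y]$ is nonincreasing in $y$. Therefore
$$\Gamma'(m)=2\Pr[\Phi(\xi')\le m\mid\Phi(\xi)=m]\le2\Gamma(m)/m,$$
so $\Gamma(m)/m^2$ is nonincreasing. It follows that
$$P\,\Gamma\Big(\frac{1+\varepsilon}P\Big)\le\frac{(1+\varepsilon)^2}{1+7\varepsilon}\le\frac{1+3\varepsilon}{1+7\varepsilon}\le1-\frac\varepsilon2 .$$

In a balanced partitioning with replication, the uncut edges have weight at most $\sum_iG(V_i,V_i)$. In the No case, this is at most $1-\frac\varepsilon2+P\gamma=1-\frac\varepsilon4$, so the cost is at least $\varepsilon/4$. Hence any algorithm with ratio below
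$$\frac{\varepsilon/4}{2\nu}=\frac1{8\cdot56^2}\cdot\frac{\ln P}\varepsilon$$
distinguishes the two cases. ∎

### A.7 Proof of Lemma 4.5

Let $G_0$ be a graph with $m\ge k$ edges, and let $w=\frac{1-\varepsilon}{4m}$. Create one node of weight $w$ for each edge of $G_0$. Add two nodes $a$ and $b$ with
$$\omega_a=\frac{1-\varepsilon}2-kw>0,\qquad\omega_b=\frac{1+\varepsilon}2-(m-k)w>\varepsilon .$$
The total weight is $1$. For each vertex of $G_0$, create a hyperedge of weight $1$ that consists of $b$ and the nodes of the incident edges.

Place $a$ and any $k$ edge nodes on one processor, and the remaining nodes on the other. This is balanced, and its cost is the number of endpoints of these $k$ edges. So $\mathrm{OPT}$ is at most the optimum of smallest $k$-edge subgraph.

Conversely, a balanced partitioning replicates nodes of total weight at most $\varepsilon$, so $b$ lies on only one processor. That processor has room for at most $m-k$ edge nodes, so at least $k$ edge nodes are missing from it. The hyperedge of every endpoint of these edges has $\lambda_e=2$. We thus obtain $k$ edges whose number of endpoints is at most the cost of the partitioning. ∎
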